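# Importance Sampling with Signed Weights: A Cube-Root Law for the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling in $D$ dimensions typically needs a number of draws that is exponential in $D$, whether or not the ratios are truncated or Pareto smoothed. We show that, for low-dimensional marginals, this cost comes from keeping the weights nonnegative. We present signed weights, computed from the ratios alone, that estimate such marginals consistently from $S$ draws as soon as $\log S/D^{1/3}\to\infty$. This holds for all product models and uniformly mixing state-space models in which the factors of the ratio have Pareto shape $k<1$ and logarithms of bounded variance. The method does not need to know the factorization. No estimator based on the ratios and the integrand values can improve the exponent $1/3$. For independent, identically distributed factors we find the exact first-order asymptotics of the minimum log sample size, including its dependence on $k$, both for expectations and for the normalizing constant.

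## 1. Introduction

Importance sampling estimates an expectation under a target distribution $p$ from independent draws $\theta^{(1)},\dots,\theta^{(S)}$ of a proposal distribution $g$. With ratios $r_s=r(\theta^{(s)})$, where $r\propto p/g$, and integrand values $h_s=h(\theta^{(s)})$, the estimate is

$$
\mathrm E_p(h)\approx\sum_{s=1}^S w_sh_s,\qquad w_s=\frac{r_s}{\sum_{s'}r_{s'}}. \tag{1}
$$

The average ratio estimates the normalizing constant $Z=\mathrm E_g(r)$.

In many high-dimensional problems, $\theta=(\theta_1,\dots,\theta_D)$ and the log ratio is a sum,

$$
\log r(\theta)=c_0+\sum_{d=1}^D X_d,\qquad X_d=X_d(\theta_d). \tag{2}
$$

The Kullback–Leibler divergence then typically grows linearly in $D$, and (1) needs about $\exp(\mathrm{KL}(p\|g))$ draws (Chatterjee and Diaconis, 2018).

Pareto smoothed importance sampling (PSIS; Vehtari et al., 2024) improves (1) by modifying the weights. It is easy to apply because it looks only at the list of ratios. Its authors estimate that ratios with Pareto shape $k$ call for about $10^{1/(1-k)}$ draws. They also show that in high dimensions the fitted shape $\hat k$ can exceed 1 even when the ratios are bounded, at which point they regard estimates of the mean as invalid. This raises a basic question. Is the information about the target missing from such a sample, or could some other treatment of the same ratios recover it?

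In this paper, we

- propose signed weights that depend only on the ratios and come with a computable convergence rate;
- prove that they reduce the required $\log S$ from order $D$, which all nonnegative weights need, to order $D^{1/3}$;
- prove that the exponent $1/3$ cannot be improved;
- show, for identically distributed independent factors, that the minimum sample size for a small error $\varepsilon$ satisfies
$$
\log S\sim(\sigma^2D)^{1/3}\left(\frac{4\tan(\pi k/2)}{\gamma\pi k}\,\log\frac1\varepsilon\right)^{2/3},
$$
where $\sigma^2D$ bounds the variance of $\log r$ and $\gamma$ is a universal constant.

We write $x\ll y$ for $x/y\to0$. The longer proofs are in the appendices.

## 2. Stabilizing Importance Sampling by Letting the Weights Change Sign

### 2.1 Nonnegative Weights Need Exponentially Many Draws

A standard large deviation argument shows that no smoothing or truncation rule avoids the exponential cost, even for one-dimensional marginals.

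**Proposition 1.** *Let $p=p_1^{\otimes D}$, $g=g_1^{\otimes D}$, and $c<\mathrm{KL}(p_1\|g_1)$. There are a bounded function $h$ and an $\varepsilon>0$, independent of $D$, with the following property. If $S\le e^{cD}$, then with probability at least $1-e^{-\varepsilon D}$, all nonnegative weights summing to one satisfy*
$$
\frac1D\sum_{d=1}^D\Big|\sum_s w_sh(\theta_d^{(s)})-\mathrm E_{p_1}(h)\Big|\ge\varepsilon .
$$

*Proof.* By the Donsker–Varadhan formula, choose a bounded $h$ and $\varepsilon>0$ with $\mathrm E_{p_1}(h)-\log \mathrm E_{g_1}(e^h)\ge c+2\varepsilon$. By Markov's inequality, a draw has $D^{-1}\sum_dh(\theta_d)\ge \mathrm E_{p_1}(h)-\varepsilon$ with probability at most $e^{-(c+\varepsilon)D}$. If no draw reaches this level, neither does any convex combination of the draws' averages. ∎

### 2.2 Our Proposal: Analytically Continued Importance Sampling

Assume $r>0$, and for complex $z$ define

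$$
Z(z)=\mathrm E_g(r^z),\qquad I_h(z)=\frac{\mathrm E_g(h\,r^z)}{Z(z)},\qquad \hat Z(z)=\frac1S\sum_sr_s^z .
$$

We want $I_h(1)=\mathrm E_p(h)$. When $z$ is imaginary, every $r_s^z$ has modulus one, so no draw dominates. The only obstacle to estimating $I_h(z)$ is then cancellation in the denominator, which is visible in $\hat Z(z)$. We estimate $I_h$ where the cancellation is moderate and continue the result analytically to $z=1$, using Carleman's formula (see Aizenberg, 1993). The continuation is linear in $h$, so it produces one set of weights for all integrands.

Fix $\delta>0$ and let $\Omega$ be the rectangle $0<\operatorname{Re}z<1+\delta$, $|\operatorname{Im}z|<\delta$. Let $\chi$ map $\Omega$ conformally onto the unit disc with $\chi(1)=0$. Let $\omega$ be harmonic measure on $\partial\Omega$ seen from 1, that is, the pullback under $\chi$ of the uniform distribution on the circle.

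> **Algorithm 1: Analytically continued importance sampling (ACIS).**
>
> **Input:** ratios $r_1,\dots,r_S$. **Output:** real weights $w_1,\dots,w_S$ and a diagnostic $\hat\omega$.
>
> 1. Set $A=\{it:\ |t|\le\delta,\ |\hat Z(it)|\ge S^{-1/8}\}$ and $\hat\omega=\omega(A)$.
> 2. For $z\in\Omega$, set $\Psi(z)=\int_A\frac{\chi(u)+\chi(z)}{\chi(u)-\chi(z)}\,\omega(\mathrm du)$. Extend $\Psi$ to $\partial\Omega$ by its boundary values.
> 3. Set $\displaystyle w_s=\operatorname{Re}\int_A\frac{r_s^z}{\sum_{s'}r_{s'}^z}\,S^{(\Psi(z)-\hat\omega)/8}\,\omega(\mathrm dz)$.

The output does not change if the ratios are multiplied by a constant. Like $\hat k$ in PSIS, the diagnostic $\hat\omega$ gives a finite sample convergence rate.

**Proposition 2.** *Suppose $|h|\le1$ and $\mathrm E_g(r^{1+\delta})<\infty$. Suppose also that $Z(z)\ne0$ and $|I_h(z)|\le B$ on $\overline\Omega$, where $B\ge1$. Then the ACIS weights satisfy*
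$$
\Big|\sum_sw_sh_s-\mathrm E_p(h)\Big|\le BS^{-\hat\omega/8}+\xi,\qquad \xi\ge0,\quad \mathrm E(\xi)\le2BS^{-1/4}.
$$

*Proof.* The function $\Psi$ is analytic, $\Psi(1)=\hat\omega$, and $\operatorname{Re}\Psi$ is the bounded harmonic function with boundary values $1_A$. The mean value property for bounded analytic functions gives
$$
I_h(1)=\int_{\partial\Omega}I_h(z)\,S^{(\Psi(z)-\hat\omega)/8}\,\omega(\mathrm dz).
$$
The integral outside $A$ has modulus at most $BS^{-\hat\omega/8}$. On $A$, the power of $S$ and $1/\hat Z$ both have modulus at most $S^{1/8}$. Replacing $I_h(z)$ there by $\sum_sh_sr_s^z/\sum_sr_s^z$ therefore changes the integral by at most
$$
\xi=S^{1/4}\int_{[-i\delta,i\delta]}\Big|\frac1S\sum_s(h_s-I_h(z))\,r_s^z\Big|\,\omega(\mathrm dz).
$$
The summands are independent, have mean zero, and have modulus at most $2B$. Hence $\mathrm E(\xi)\le 2BS^{1/4-1/2}$. ∎

## 3. Convergence of ACIS in High Dimensions

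If $\log r$ has variance of order $D$, the set $A$ has length of order $\sqrt{\log S/D}$. The first error term in Proposition 2 is then $\exp(-c(\log S)^{3/2}/\sqrt D)$, which is small when $\log S\gg D^{1/3}$. The following theorem makes this precise. Its assumptions involve only mixing and moments; the analytic hypothesis of Proposition 2 follows from them.

**Theorem 3.** *Fix $a\in(0,1]$, $\alpha\in(0,2]$, $k\in(0,1)$, and $K\ge2$. Let $r$ have the form (2). Assume that, for some probability measures $\pi_1,\dots,\pi_D$,*

1. *$g$ is a Markov chain in which the law of $\theta_1$, and each conditional law of $\theta_d$ given $\theta_{d-1}$, has a density between $a$ and $1/a$ with respect to the corresponding $\pi_d$;*
2. *$\mathrm E_{\pi_d}(e^{X_d/k})\le K$ for all $d$; and*
3. *$\mathrm E_{\pi_d}(|X_d|^\alpha)\le K$ for all $d$.*

*There is a $\delta_0(a,\alpha,k,K)>0$ such that ACIS with any fixed $\delta\le\delta_0$ satisfies*
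$$
\mathrm E\Big|\sum_sw_sh_s-\mathrm E_p(h)\Big|\le C\,2^j\exp\left(-c\,\log S\,\min\Big\{1,\Big(\frac{\log S}{D}\Big)^{1/\alpha}\Big\}\right) \tag{3}
$$
*for all $D$, $S$, and every function $|h|\le1$ of $j$ consecutive coordinates. The constants $c,C>0$ depend only on $(a,\alpha,k,K,\delta)$.*

*Conversely, let $\log D\ll\log S\ll D$. For large $D$, every estimator that is a function of $(r_s,h_s)_{s\le S}$ has expected error at least $c'\exp(-C'(\log S)^{1+1/\alpha}D^{-1/\alpha})$ for some such model and some function $|h|\le1$ of one coordinate. Here $c',C'>0$ do not depend on $D$ or $S$.*

The two parts are proved in Appendices A and D.3. Together they show that uniformly consistent estimation is possible if and only if
$$
\log S\gg D^{1/(1+\alpha)}.
$$
The finite variance case is $\alpha=2$. The algorithm is not told $D$, the coordinates, or the factors. Independent coordinates correspond to $a=1$; they can be reordered, so $h$ may then depend on any $j$ of them.

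**Example 1.** Let the target be a standard normal distribution on $\mathbb R^D$ and the proposal a product of Student-$t_7$ distributions. This is a coordinatewise form of the high-dimensional example of Vehtari et al. (2024). Each $X_d$ is bounded above and has finite variance. Nonnegative weights need $\log S$ of order $D$, while ACIS is consistent when $\log S\gg D^{1/3}$.

**Example 2.** In a state-space model with $D$ observations, let $g$ be the prior law of the path and $e^{X_d}$ the likelihood of observation $d$. Under assumptions 1–3 with $\alpha=2$, ACIS recovers each smoothing marginal when $\log S\gg D^{1/3}$. It uses only the total likelihood of each path and no resampling.

## 4. The Minimum Sample Size as a Function of $k$

### 4.1 The Exact Rate

Let $\mathbb H$ be the open right half-plane, and let $U$ be the largest subharmonic function on $\mathbb H$ with $U(\zeta)\le\min(0,|\zeta|^2-1)$. Define

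$$
\gamma=\liminf_{x\to+\infty}\big(-xU(x)\big),\qquad \Gamma_k=\frac{4\tan(\pi k/2)}{\gamma\pi k}.
$$

Appendix B shows that $4/(3\pi)\le\gamma\le27/32$.

**Theorem 4.** *Fix $\sigma>0$, $k\in(0,1)$, $K>1$, and $j\ge1$. Consider all models (2) and integrands $h$ such that*

1. *the $\theta_d$ are independent and identically distributed under $g$, and $X_d=X(\theta_d)$;*
2. *$\mathrm E_g(X)=0$, $\mathrm E_g(X^2)\le\sigma^2$, and $\mathrm E_g(e^{X/k})\le K$; and*
3. *$|h|\le1$ and $h$ depends on at most $j$ coordinates.*

*Let $\varepsilon(S,D)$ be the infimum of those $\varepsilon$ for which some function of $(r_s,h_s)_{s\le S}$ is within $\varepsilon$ of $\mathrm E_p(h)$ with probability at least $3/4$ in all these cases. If $D\to\infty$ and $D^{1/3}\ll\log S\ll D$, then*
$$
\log\frac1{\varepsilon(S,D)}\sim\Lambda:=\frac{(\log S)^{3/2}}{\Gamma_k\,\sigma\sqrt D}. \tag{4}
$$
*This rate is attained by signed weights that sum to one and depend only on the ratios, $D$, and the fixed parameters. Formula (4) also holds for the minimax error in estimating $D^{-1}\log Z$ from the ratios.*

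The proof is in Appendices B–D. The condition $\mathrm E_g(X)=0$ is only a centering, because $c_0$ is arbitrary and unknown.

Inverting (4) gives the last two rows of Table 1. The log sample size grows like $(1-k)^{-2/3}$ as $k\to1$, and to first order it does not depend on $K$ or $j$.

| Task | Required $\log S$ | Source |
|---|---|---|
| Consistent marginals, nonnegative weights | at least $(1-o(1))\,\mathrm{KL}(p\Vert g)$ | Proposition 1 |
| Consistent marginals, signed weights | $\gg D^{1/(1+\alpha)}$ | Theorem 3 |
| Marginals to error $\varepsilon$, with $1\ll\log(1/\varepsilon)\ll D$ | $\sim(\sigma^2D)^{1/3}(\Gamma_k\log(1/\varepsilon))^{2/3}$ | Theorem 4 |
| $Z$ to a fixed relative error | $\sim(\sigma^2D)^{1/3}(\Gamma_k\log D)^{2/3}$ | Theorem 4 |

*Table 1: Sample size requirements as $D\to\infty$.*

### 4.2 Estimation Is Possible When the Apparent Shape Far Exceeds 1

The parameter $k$ in Theorem 4 describes the true tail, which the sample does not reach. PSIS fits the tail above the upper $3/\sqrt S$ quantile. At that quantile, a lognormal distribution with log variance $\sigma^2D$ has local Pareto shape asymptotic to $k_S=\sigma\sqrt{D/\log S}$. In terms of this apparent shape, (4) reads

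$$
\varepsilon(S,D)=S^{-(1+o(1))/(\Gamma_kk_S)}.
$$

The rate $S^{\hat k-1}$ given by Vehtari et al. (2024) offers no convergence once the shape reaches 1. The optimal exponent instead decays like the reciprocal of the apparent shape, and consistency persists while $k_S\ll\log S$. We use $k_S$ only to interpret (4) and make no claim about the sampling distribution of $\hat k$.

## 5. Discussion

A sample in which one ratio dominates all the others can still determine the marginals of the target and its normalizing constant. The information is in the bulk of the log ratios, and using it requires extrapolation.

The results have three limitations.

- They concern integrands that depend on few coordinates, and averages of such integrands. An arbitrary bounded $h$ can be changed freely where the proposal is never observed.
- They concern methods that, like PSIS, see only ratios and integrand values. Known factors can be exploited directly (Rebeschini and van Handel, 2015), as can draws from intermediate distributions (Beskos et al., 2014).
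- The constant $c$ in (3) can be very small, and we report no experiments. We do not claim that Algorithm 1 outperforms PSIS at everyday sample sizes.

### 5.1 Other Sample Size Results

Bengtsson et al. (2008) proved that the usual weights collapse in high dimensions. Agapiou et al. (2017), Sanz-Alonso (2018), and Chatterjee and Diaconis (2018) relate the cost of (1) to divergences between $p$ and $g$. Brown (2026) finds the same Kullback–Leibler threshold for independence Metropolis–Hastings. Block and Shetty (2026) characterize the cost of estimating $Z$ in terms of coverage and $f$-divergences. Those descriptions do not use an additive structure in the log ratio. Our theorems show that such a structure changes the order of $\log S$ even when it is hidden from the estimator.

### 5.2 Other Weight Transformations

Truncation (Ionides, 2008), clipping and real tempering (Koblents and Míguez, 2015), and PSIS all give nonnegative weights, so Proposition 1 applies to them. Cumulant expansions of $\log Z$ (Zwanzig, 1954) also extrapolate from the bulk. They need high moments of $\log r$, which do not exist in Example 1.

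### 5.3 Analytic Continuation in Other Problems

Continuing a partition function through a zero-free region is the basis of the method of Barvinok (2016). The bound on $I_h$ in Lemma 5 uses a nonvanishing argument familiar from that literature. Continuation from imaginary parameters is also used in lattice physics (de Forcrand and Philipsen, 2002).

The closest mathematical precedents are the cube-root sample complexities in trace reconstruction (De et al., 2017; Nazarov and Peres, 2017) and noisy population recovery (Polyanskiy et al., 2017). They too come from bounded analytic functions that are small on a short boundary arc (Borwein and Erdélyi, 1997), and they determine the exponent up to a constant factor. The exact constant in (4) requires the two-dimensional obstacle problem that defines $U$. Our passage from an extremal problem to a linear estimator follows the usual duality of optimal recovery (Donoho, 1994).

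## Appendix A. Proof of the Upper Bound in Theorem 3

Throughout the appendices we take $c_0=0$, since the weights do not depend on it. Constants $c,C>0$ depend only on fixed parameters and may change between lines.

**Lemma 5.** *Under the assumptions of Theorem 3, there are $\delta_0,C_1>0$ such that, on the closed rectangle with $\delta=\delta_0$,*
$$
Z(z)\ne0,\qquad |I_h(z)|\le5\cdot2^j,\qquad |Z(it)|\ge\tfrac34e^{-C_1D|t|^\alpha}.
$$

*Proof.* Let $x_1=(1+1/k)/2$, and write $z=x+it$ with $0\le x\le x_1$. Let $\pi_d^x\propto e^{xX_d}\pi_d$. Denote the transition densities of $g$ by $q_d$, using a dummy state $\theta_0$.

The distribution proportional to $r^xg$ is a Markov chain. Its kernels $P_d$ have densities $q_d(u,u')\beta_d(u')/\beta_{d-1}(u)$ with respect to $\pi_d^x$, where
$$
\beta_D=1,\qquad \beta_{d-1}(u)=\int q_d(u,u')\beta_d(u')\,\pi_d^x(\mathrm du').
$$
Since $\sup\beta_d/\inf\beta_d\le a^{-2}$, these densities lie between $b=a^4$ and $1/b$. Thus $P_d=b\pi_d^x+P_d'$, where $P_d'$ is a nonnegative kernel of mass $1-b$.

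Put $\psi_d=e^{itX_d}$ and $\eta=\max_d\|P_d|\psi_d-1|\,\|$, where $\|\cdot\|$ is the supremum norm. Assumption 3 and Markov's inequality bound $\mathrm E_{\pi_d}(e^{xX_d})$ away from zero. Assumption 2 bounds $e^{xX_d}$ in $L^{1/(kx_1)}(\pi_d)$, and $1/(kx_1)>1$. By assumption 3, $\psi_d\to1$ uniformly over the class in every $L^s(\pi_d)$, $s<\infty$, as $t\to0$. Hölder's inequality therefore gives $\eta\to0$, uniformly in $x$ and in the model. Choose $\delta_0\le\min(1,x_1-1)$ so that $\eta\le b/16$ for $|t|\le\delta_0$.

*Nonvanishing.* Let $f_D=1$ and $f_{d-1}=P_d(\psi_df_d)$, so that $f_0=Z(z)/Z(x)$. We can write $f_d=\kappa_d(1+e_d)$, where $\kappa_D=1$, $e_D=0$, and
$$
\kappa_{d-1}=\kappa_d(1+b\,\pi_d^xe_d),\qquad
e_{d-1}=\frac{P_d'e_d+P_d[(\psi_d-1)(1+e_d)]}{1+b\,\pi_d^xe_d}. \tag{5}
$$
If $4\eta/b\le\epsilon\le1/2$ and $\|e_d\|\le\epsilon$, then
$$
\|e_{d-1}\|\le\frac{(1-b)\epsilon+2\eta}{1-b/2}\le\epsilon. \tag{6}
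$$
Hence $\|e_d\|\le4\eta/b\le1/4$ and $|\kappa_{d-1}|\ge\frac34|\kappa_d|$ for all $d$. In particular, $f_0\ne0$.

*The bound on $I_h$.* Let $h$ depend on $\theta_{m+1},\dots,\theta_{m+j}$. Insert a factor $1+\lambda h$ in the expectation defining $f_0$, with $\lambda$ complex and $|\lambda|\le2^{-j}/5$. This changes $f_m$ by at most $\frac54|\lambda||\kappa_{m+j}|\le|\kappa_m|/4$. The modified $e_m$ has norm at most $1/2$, so (6) with $\epsilon=1/2$ shows that the modified $f_0$ is nonzero. Thus $1+\lambda I_h(z)\ne0$ for all such $\lambda$, which forces $|I_h(z)|\le5\cdot2^j$.

*The imaginary axis.* For $x=0$ we have $\eta\le C|t|^{\min(\alpha,1)}$, so $\eta^2\le C|t|^\alpha$. Taking real parts in (5) and using $1-\cos u\le2|u|^\alpha$ gives
$$
\|\operatorname{Re}e_{d-1}\|\le(1-b)\|\operatorname{Re}e_d\|+\|P_d(1-\cos tX_d)\|+C\eta^2\le(1-b)\|\operatorname{Re}e_d\|+C|t|^\alpha.
$$
Hence $\|\operatorname{Re}e_d\|\le C|t|^\alpha$, and $|\kappa_{d-1}/\kappa_d|\ge\max(3/4,\,1-C|t|^\alpha)\ge e^{-C_1|t|^\alpha}$. Multiplying over $d$ and using $|1+e_0|\ge3/4$ finishes the proof. ∎

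To prove (3), set $R=\min\{\delta/2,(\log S/(16C_1D))^{1/\alpha}\}$. For $|t|\le R$ and $S$ above an absolute constant, Lemma 5 gives $|Z(it)|\ge\frac34S^{-1/16}\ge2S^{-1/8}$. By Chebyshev's inequality, $\Pr(it\notin A)\le S^{-3/4}$.

By Markov's inequality, with probability at least $1-2S^{-3/4}$ the set $A$ contains half the $\omega$-measure of $[-iR,iR]$. That measure is at least $cR$, because $\chi$ extends by reflection across the open left side of $\Omega$ with nonzero derivative. Proposition 2 now bounds the expected error by
$$
5\cdot2^j\big(S^{-cR}+2S^{-3/4}+2S^{-1/4}\big).
$$
This gives (3). For smaller $S$, Proposition 2 gives the bound $15\cdot2^j$, which is absorbed into $C$. ∎

## Appendix B. The Extremal Problem

The function $U$ exists because the upper semicontinuous regularization of the supremum of all competitors is again a competitor.

By the maximum principle, $U$ lies below the Poisson integral of $-(1-y^2)_+$. This gives $\gamma\ge4/(3\pi)$. For $\zeta=x+iy$ in the unit half-disc,
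$$
(1-|\zeta|^2)\,|\zeta+\tfrac12|^2\le\tfrac14(\tfrac54+x)^2\le\tfrac{27}{32}(x+\tfrac12).
$$
Thus $-\frac{27}{32}\operatorname{Re}(\zeta+\frac12)^{-1}$ is a competitor, and $\gamma\le27/32$.

The next lemma shows that rational functions come arbitrarily close to the extremal value.

**Lemma 6.** *For each $\gamma'>\gamma$ there are a number $m>0$ and a real rational function $Q$, with no poles in $\overline{\mathbb H}$ and with $Q(\infty)=1$, such that*
$$
|Q(\zeta)|\le\min\{1,e^{m(|\zeta|^2-1)}\}\ \text{ on }\overline{\mathbb H},\qquad Q(x)\ge e^{-m\gamma'/x}\ \text{ for all large }x>0.
$$

*Proof.* For $u\in\mathbb H$, put
$$
G_u(\zeta)=\frac1{2\operatorname{Re}u}\log\left|\frac{\zeta+\bar u}{\zeta-u}\right|.
$$
For imaginary $u$, use the limiting value $\operatorname{Re}\zeta/|\zeta-u|^2$. The Riesz and Herglotz representation theorems, applied to the nonnegative superharmonic function $-U$, give
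$$
-U(\zeta)=\beta\operatorname{Re}\zeta+\int_{\overline{\mathbb H}}G_u(\zeta)\,\varrho(\mathrm du)
$$
with $\beta\ge0$ and $\varrho$ a positive measure. Since $xG_u(x)\to1$ as $x\to\infty$, Fatou's lemma shows that $\beta=0$ and that $\varrho$ has mass at most $\gamma$.

Fix $\tau\in(0,1/5)$ and let $\mathcal K=\{\zeta+\tau:\zeta\in\overline{\mathbb H},\ |\zeta|\le1\}$. As $M\to\infty$, the continuous functions $\int_{|u|\le M}\min(G_u,M)\,\mathrm d\varrho$ increase to $-U\ge1-|\zeta|^2$. By compactness, one of them exceeds $1-|\zeta|^2-\tau$ throughout $\mathcal K$.

The truncated kernel is uniformly continuous for $|u|\le M$ and $\zeta\in\mathcal K$. At the cost of another $\tau$, we can therefore replace $\varrho$ by a finitely supported measure on $\mathbb H$ of mass at most $\gamma+\tau$. After symmetrizing under conjugation and approximating the masses rationally, we may take this measure to be $m_0^{-1}\sum_l2(\operatorname{Re}u_l)\,\delta_{u_l}$, with repetitions allowed.

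The real rational function
$$
Q_0(\zeta)=\prod_l\frac{\zeta+\tau-u_l}{\zeta+\tau+\bar u_l}
$$
then satisfies $|Q_0|\le\min\{1,e^{m_0(|\zeta|^2-1+5\tau)}\}$ on $\overline{\mathbb H}$, and $\lim_{x\to\infty}(-x\log Q_0(x))\le m_0(\gamma+\tau)$. Take $Q(\zeta)=Q_0(\sqrt{1-5\tau}\,\zeta)$ and $m=m_0(1-5\tau)$, with $\tau$ small. ∎

We transfer these facts to a strip using
$$
T_q(z)=\frac{2q}\pi\tan\frac{\pi z}{2q}=z+O(z^3),
$$
which maps $\{0<\operatorname{Re}z<q\}$ conformally onto $\mathbb H$. Note that $\Gamma_k=2T_{1/k}(1)/\gamma$.

## Appendix C. Proof of the Upper Bound in Theorem 4

Fix $\eta\in(0,1/2)$ and set
$$
v=\sigma^2D,\qquad n=\tfrac12(1-\eta)\log S,\qquad R=\sqrt{2n/v},\qquad \ell(z)=e^{v|z|^2/2-n}.
$$
Then $R\to0$, $DR^3=o(n)$, and $\log D=o(n)$. Let $\Sigma$ be the strip $0\le\operatorname{Re}z\le1/k$, and let $\mathcal D=\{z\in\Sigma:|z|\le R\}$. All estimates below are uniform over the class.

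**Continuation.** Let $\mathcal A$ be the space of bounded continuous functions on $\Sigma$ that are analytic in its interior. Suppose $f\in\mathcal A$ and $|f|\le\min(1,\ell)$. For some $R'\sim R$, we have $|T_{1/k}^{-1}(R'\zeta)|\le R|\zeta|$ whenever $|\zeta|\le1$. Hence $n^{-1}\log|f(T_{1/k}^{-1}(R'\zeta))|\le U(\zeta)$ on $\mathbb H$. Taking $\zeta=T_{1/k}(1)/R'$ gives
$$
|f(1)|\le\mathcal E:=\exp\big(-((1-\eta)^{3/2}-o(1))\Lambda\big).
$$

Embed $\mathcal A$ in $C_b(\Sigma)\times C(\mathcal D)$, with the maximum norm, by $f\mapsto(f,f/\ell)$. Evaluation at 1 has norm at most $\mathcal E$ on the image. The Hahn–Banach and Riesz theorems give a complex measure $\lambda$ on $\mathcal D$ such that
$$
\Big|f(1)-\int f\,\mathrm d\lambda\Big|\le\mathcal E\sup_\Sigma|f|\quad(f\in\mathcal A),\qquad\int\ell\,\mathrm d|\lambda|\le\mathcal E. \tag{7}
$$

**Sampling error.** Let $M(z)=\mathrm E_g(e^{zX})$, so that $Z(z)=M(z)^D$. For $z=x+iy\in\mathcal D$,
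$$
M(2x)-|M(z)|^2\le\mathrm E|e^{zX}-1|^2\le|z|^2\,\mathrm E(X^2e^{2RX_+})\le|z|^2(\sigma^2+O(R)).
$$
In particular $M(z)=1+O(R)$, and
$$
\mathrm E|r^z/Z(z)|^2=\big(M(2x)/|M(z)|^2\big)^D\le e^{v|z|^2+o(n)}.
$$
Define $\Delta_h(z)=\sum_sh_sr_s^z/(SZ(z))-I_h(z)$, and write $\Delta_1$ for the case $h=1$. Then
$$
\mathrm E|\Delta_h(z)|\le S^{-\eta/2+o(1)}\ell(z). \tag{8}
$$

Differentiating $r^z/Z(z)$ multiplies it by $\log r-Z'(z)/Z(z)$. This factor has second moment $O(D^2)$ under the distribution proportional to $r^{2x}g$. Thus $\mathrm E|\Delta_1'(z)|\le S^{-\eta/2+o(1)}$ on $\mathcal D$. Since $\Delta_1(0)=0$, the maximum principle gives $\sup_{\mathcal D}|\Delta_1|\le\int_{\partial\mathcal D}|\Delta_1'|\,|\mathrm dz|$, whose mean tends to zero.

Let $\bar L$ be the average of the log ratios. It has mean zero and variance at most $v/S$. The event
$$
\mathcal G=\Big\{\sup_{\mathcal D}|\Delta_1|\le\tfrac12,\ \ |\bar L|\le D\Big\}
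$$
therefore has probability tending to one.

**The weights.** If $\hat Z$ has no zero in $\mathcal D$, take its continuous logarithm with $\log\hat Z(0)=0$, and set
$$
\tilde w_s=\operatorname{Re}\int_{\mathcal D}\frac{r_s^z}{\sum_{s'}r_{s'}^z}\exp\Big(\frac jD\big(\log\hat Z(z)-z\bar L\big)\Big)\lambda(\mathrm dz),\qquad w_s=\frac{\tilde w_s}{\sum_{s'}\tilde w_{s'}}.
$$
Use equal weights when these expressions are undefined.

Let $J$ be a set of exactly $j$ coordinates that determines $h$, and put $M_0(z)=M(z)e^{-z\bar L/D}$. On $\mathcal G$, the function
$$
f_h(z)=e^{-jz\bar L/D}\,\mathrm E_g\Big(h\exp\Big(z\sum_{d\in J}X_d\Big)\Big)
$$
belongs to $\mathcal A$ and is bounded by $(Ke^{1/k})^j$. It equals $M_0^jI_h$ on $\mathcal D$, so
$$
\sum_s\tilde w_sh_s=\operatorname{Re}\int(f_h+M_0^j\Delta_h)(1+\Delta_1)^{j/D-1}\,\mathrm d\lambda .
$$
The integrand differs from $f_h$ by at most $C(|\Delta_h|+|\Delta_1|)$. By (7) and (8),
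$$
\mathrm E\Big(1_{\mathcal G}\Big|\sum_s\tilde w_sh_s-f_h(1)\Big|\Big)\le C\mathcal E .
$$

We have $f_h(1)/f_1(1)=\mathrm E_p(h)$, and Jensen's inequality gives $f_1(1)=M_0(1)^j\ge e^{-j}$ on $\mathcal G$. Hence, for large $D$, the estimate $\sum_sw_sh_s$ is within $C\mathcal E$ of $\mathrm E_p(h)$ with probability at least $3/4$. Likewise, $j^{-1}\log\sum_s\tilde w_s+\bar L/D$ is within $C\mathcal E$ of $D^{-1}\log Z$, and both of these shift by $c_0/D$ when $c_0\neq0$. Letting $\eta\to0$ proves the upper bounds. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Two Distributions for One Factor

Fix $q>1/k$ and $\gamma'>\gamma$, and take $Q$ and $m$ from Lemma 6. Let $n\to\infty$ and $R\to0$; their values are chosen later. Define
$$
N=\lceil n/m\rceil+5,\qquad V(z)=Q(T_q(z)/R),\qquad F(z)=z^{10}e^{z^2}V(z)^N .
$$
For $0\le\operatorname{Re}z<q$, Lemma 6 gives
$$
|V(z)|^{N-5}\le\min\{1,e^{n(|z|^2/R^2-1)+o(n)}\},\qquad F(1)\ge e^{-mN\gamma'R/T_q(1)}. \tag{9}
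$$

For $1\le l\le5$ we have $|Q^{(l)}(\zeta)|\le C|\zeta|^{-l-1}$ on $\overline{\mathbb H}$. Also $|T_q(iy)|\ge c\min(1,|y|)$, and $y\mapsto T_q(iy)$ has bounded derivatives. The $l$th derivative of $V(iy)$ is therefore at most $CR\min(1,|y|)^{-l-1}$. By the chain rule, the $l$th derivative of $V(iy)^N$ is at most $C(1+NR)^l|V(iy)|^{N-5}\min(1,|y|)^{-2l}$. The factor $z^{10}$ absorbs the singularity, so
$$
\Big|\frac{\mathrm d^l}{\mathrm dy^l}F(iy)\Big|\le C(1+NR)^5\,|V(iy)|^{N-5}e^{-y^2/2},\qquad0\le l\le5. \tag{10}
$$

Let
$$
\phi(u)=\frac1{2\pi}\int F(x+iy)\,e^{-(x+iy)u}\,\mathrm dy .
$$
This function is real and does not depend on $x\in[0,q)$. Letting $x\to q$ gives $|\phi(u)|\le Ce^{-qu}$. Integrating by parts at $x=0$ gives $|\phi(u)|\le C(1+NR)^5(1+|u|)^{-5}$. Fourier inversion gives $\int e^{zu}\phi(u)\,\mathrm du=F(z)$, so the moments of $\phi$ of orders 0, 1, and 2 vanish.

Fix a mean-zero probability density $\rho$ that is within constant factors of $\min\{(1+|u|)^{-5},e^{-qu}\}$. For a small fixed $\kappa>0$, let $\mu=(1-\kappa)\mu_0+\kappa\rho$. Here $\mu_0$ is the mean-zero two-point distribution with upper point $\kappa$, whose lower point is chosen so that $\mu$ has variance $\sigma^2$. Take $\tau=c(1+NR)^{-5}\le1$ with $|\tau\phi|\le\kappa\rho/2$, and set
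$$
\mu_\pm=\mu\pm\tau\phi .
$$
Both are probability distributions with mean zero and variance $\sigma^2$. Their moment generating functions $M_\pm$ satisfy
$$
M_\pm(1/k)\le e^{\kappa/k}+\tfrac32\kappa\int e^{u/k}\rho(u)\,\mathrm du\le K
$$
when $\kappa$ is small. Moreover, $M_+(1)-M_-(1)=2\tau F(1)$.

### D.2 The Lower Bound in Theorem 4

Fix $\eta>0$, and take $v=\sigma^2D$, $n=\frac12(1+\eta)\log S$, and $R=\sqrt{2n/v}$. Write $H$ for Hellinger distance.

**Lemma 7.** *Any two convolutions of $D$ factors, each factor equal to $\mu_+$ or $\mu_-$, satisfy $H^2\le e^{-2n+o(n)}$.*

*Proof.* We can change one factor at a time, by the triangle inequality and $\log D=o(n)$. Let $\nu$ be the convolution of the other $D-1$ factors. The measures $\mu_\pm*\nu$ differ by the density $2\tau\phi*\nu$, and their sum dominates $2\kappa\rho*\nu$. Hence
$$
H^2(\mu_+*\nu,\mu_-*\nu)\le C\int\frac{(\tau\phi*\nu)(u)^2}{(\rho*\nu)(u)}\,\mathrm du. \tag{11}
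$$

*A bound on the transform.* Since $\mu_\pm\le\frac32\mu$, the third absolute moments are uniformly bounded, also after a small positive exponential tilt. Thus $\log M_\pm(z)=\sigma^2z^2/2+O(|z|^3)$ for small $z\in\overline{\mathbb H}$. Since $\mu_\pm\ge\kappa\rho/2$, the modulus $|M_\pm(iy)|$ is uniformly below 1 outside any neighborhood of zero. Moving to $x+iy$ with $0\le x\le R$ changes $M_\pm$ by $O(R)$. Together these facts give
$$
\log|M_\pm(x+iy)|\le\tfrac12\sigma^2\big(x^2-\min(y^2,R^2)\big)+O(R^3),\qquad0\le x\le R,\ \ y\in\mathbb R .
$$
Combine this with (9) and $vR^2=2n$. For any product $\Pi$ of between $D-4$ and $D$ factors $M_\pm$,
$$
|V(x+iy)|^{N-5}\,|\Pi(x+iy)|\le e^{vx^2-n+o(n)},\qquad0\le x\le R. \tag{12}
$$

*A bound on the denominator.* Let $0\le u\le2vR$, and fix a small $\epsilon>0$. Tilt $\nu$ exponentially with parameter $u/v+\epsilon R$. The tilted distribution has mean $u+(\epsilon+o(1))vR$ and variance $O(D)=o(v^2R^2)$. It therefore gives probability tending to one to $[u,u+2\epsilon vR]$. Undoing the tilt yields
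$$
\nu([u,u+2\epsilon vR])\ge e^{-u^2/(2v)-C\epsilon n}
$$
for large $D$, uniformly in $u$. Since $vR=o(D)$ and $\epsilon$ is arbitrary, $\nu([u,u+D])\ge e^{-u^2/(2v)-o(n)}$. The polynomial left tail of $\rho$ now gives
$$
(\rho*\nu)(u)\ge
\begin{cases}
e^{-u^2/(2v)-o(n)},&0\le u\le2vR,\\
e^{-o(n)}(1+|u|)^{-5},&u<0 .
\end{cases} \tag{13}
$$

We split the integral (11) into three ranges.

For $0\le u\le2vR$, invert the Laplace transform along the line $x=u/(2v)$. By (12), $|(\phi*\nu)(u)|\le e^{-u^2/(4v)-n+o(n)}$. By (13), this range contributes at most $e^{-2n+o(n)}$.

For $u<0$, (13) bounds the contribution by $e^{o(n)}\int(1+u^6)(\tau\phi*\nu)^2\,\mathrm du$. By Plancherel's theorem, it suffices to bound the $L^2$ norms of the Fourier transform of $\tau\phi*\nu$ and of its third derivative. Differentiation produces $O(D^3)$ terms. Each has at least $D-4$ undifferentiated factors $M_\pm$, and the differentiated ones are bounded. Equations (10) and (12), with $x=0$, again give a contribution of at most $e^{-2n+o(n)}$.

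For $u>2vR$, the integrand is at most $C\rho*\nu$. Chernoff's bound with parameter $2R$ gives a contribution of at most $e^{-4n+o(n)}$. ∎

Since $e^{-2n+o(n)}=o(1/S)$, samples of size $S$ from any two such convolutions have total variation distance tending to zero.

For the normalizing constant, compare the models $X\sim\mu_+$ and $X\sim\mu_-$. Their values of $D^{-1}\log Z$ differ by at least $2\tau F(1)/K$.

For expectations, let $\theta_d=(X_d,Y_d)$, where $Y_d$ is a uniform random sign, and let $h=Y_1$. Given $Y_d$, draw $X_d$ from $\mu_{Y_d}$ in the first model and from $\mu_{-Y_d}$ in the second. In both models $X_d\sim\mu$, so both belong to the class. The target expectations are
$$
\mathrm E_p(h)=\pm\,\frac{\tau F(1)}{\int e^u\,\mu(\mathrm du)},
$$
which again differ by at least $2\tau F(1)/K$. Conditioning on all the signs and applying Lemma 7 shows that the two laws of $(r,h)$ have $H^2=o(1/S)$.

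In either problem, for large $D$ no estimator can have error below $\tau F(1)/K$ with probability $3/4$ under both models. Since $nR\to\infty$, (9) gives
$$
\log\frac1{\varepsilon(S,D)}\le(1+o(1))\,\frac{\gamma'nR}{T_q(1)} .
$$
Letting $\eta\to0$, $q\to1/k$, and $\gamma'\to\gamma$ turns the right side into $(1+o(1))\Lambda$. This completes the proof of Theorem 4. ∎

### D.3 The Lower Bound in Theorem 3

Let $\alpha'=\min(\alpha,1)$, $n=(50/\alpha')\log S$, and $R=(n/D)^{1/\alpha}$. Construct $\mu_\pm$ as in Appendix D.1 with $\sigma=1$ and $K=2$. Use the two versions of $\theta_1=(X_1,Y_1)$ from Appendix D.2, with $h=Y_1$.

For $d\ge2$, independently, let $-X_d$ be exponential with mean $1/R$ with probability $R^\alpha$, and zero otherwise. Then $X_d\le0$ and $\mathrm E|X_d|^\alpha\le2$, so both models satisfy the assumptions of Theorem 3.

Let $\nu$ be the law of $\sum_{d\ge2}X_d$. For $|y|\ge R/2$, each summand has a characteristic function of modulus at most $1-R^\alpha/10$. For $|y|\le R/2$, (9) gives $|F(iy)|\le e^{-3n/4+o(n)}$. Fourier inversion yields $\sup|\phi*\nu|\le e^{-n/11}$ for large $D$.

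In both models $\mathrm E|\log r|^{\alpha'}\le CD$. Splitting at $|\log r|=e^{n/22}$ bounds the total variation distance between the two laws of $(r,h)$ by $CDe^{-\alpha'n/22}=o(1/S)$. By (9), the target expectations differ by at least $\tau F(1)\ge ce^{-CnR}$. Every estimator therefore has expected error at least $ce^{-CnR}$ under one of the two models. Finally, $nR$ is a constant multiple of $(\log S)^{1+1/\alpha}D^{-1/\alpha}$. ∎
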